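\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}

\title{Variance-based sensitivity analysis of reversible reaction networks
with bounded dissipation:\\ few activation barriers matter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-based sensitivity analysis of a large kinetic model is useful mainly when a few parameters
account for most of the variance. We prove that for reversible networks with uncertain activation
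barriers such concentration is forced by thermodynamics. We consider Markov models with $L$
reversible reactions. The equilibrium constants are known, and both directions of each reaction are
multiplied by a common random factor. The factors are independent, with arbitrary distributions on
an interval $[1/b,b]$. The output is the conditional expectation of a bounded observable at a fixed
time, or a conditional histogram. We define the dissipation $\Delta$ through an exponential moment
of entropy production, maximized over a larger range $[1/\beta,\beta]$ of the factors. Under detailed
balance $\Delta$ is bounded, uniformly in time, by the logarithm of the maximal density of the initial
distribution with respect to equilibrium.
We show that the variance carried by interactions decays exponentially beyond an order proportional
to $\Delta$, and that the sorted total sensitivity indices decay at least as fast as a summable power.
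The constants depend only on $b$, $\beta$ and $\Delta$, and not otherwise on the network, the particle
numbers or the time. For $b<5/3$ and a suitable $\beta$ the square roots of all total indices sum to at
most $5e^{\Delta/2}$. In this inequality the exponent $1/2$ is optimal and exponential growth in
$\Delta$ is necessary. For fixed $b$, $\beta$, $\Delta$ and accuracy, all $2^L-1$ terms of the ANOVA
decomposition of variance can be estimated with small summed error from $O(\log L)$ simulations.
Without a bound on $\Delta$, black-box methods need order $L$ simulations already for the total indices.
The main tool is a new inequality, which bounds the solution of the master equation with complex rate
constants by the entropy production of the real process.
\end{abstract}

\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{Introduction}

A detailed mechanism of a chemical or biochemical process may contain thousands of reactions, most of
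them with poorly known rates. Variance-based sensitivity analysis treats the unknown quantities as
independent random variables and divides the variance of a model output among them
\cite{Saltelli2008}. It is used to decide which parameters should be measured, and which can be
fixed at little cost \cite{Sobol2007}. Both uses rest on the expectation that only a small number of
parameters will turn out to be important. This is often seen in practice, but nothing in the
definition of sensitivity indices guarantees it.

For Markov models of reaction networks, Badowski \cite{Badowski,Badowski2} constructed unbiased
schemes for estimating the main and total indices of conditional expectations and histograms.
With $L>2$ parameters, the scheme of \cite{Badowski} which estimates both kinds of indices
symmetrically uses $4(L+1)$ simulations in every Monte Carlo step. The same work points out two
further matters. Thermodynamic consistency restricts which quantities can be taken as independent
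parameters, and the error of fixing a group of parameters is measured by its total index.
This suggests two questions. How many parameters of a thermodynamically consistent model can be
important? Must the number of simulations needed to find all the indices be proportional to $L$?

Thermodynamics is known to restrict local sensitivities. Owen et al.\ \cite{Owen2020} bounded
derivatives of stationary distributions in terms of cycle affinities. Ptaszy\'nski et al.\
\cite{Ptaszynski2024} and Kwon et al.\ \cite{Kwon2025} bounded the linear response to changes of
activation barriers in terms of entropy production. These results concern derivatives at one point of
the parameter space, and the reactions with large derivatives can change from point to point.
Among global results, the closest known to us is due to Rossignol \cite{Rossignol2016}, who showed that
the ANOVA decomposition of the effective resistance of a random electric network is concentrated on
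low orders. Holomorphic dependence on parameters was used by Cohen et al.\ \cite{Cohen2011} to obtain
sparse approximations for elliptic equations, but there the amplitudes of the parameters are assumed
to decay. Approximation by a function of few variables without such an assumption is the subject of
the junta theorems of Friedgut \cite{Friedgut1998}, Dinur et al.\ \cite{Dinur2007} and Austin
\cite{Austin2016}.

We answer both questions for networks of reversible reactions, in which the equilibrium constants are
known and the activation barriers are independent and bounded. The network may be open and driven,
and the propensities may be nonlinear. The answers depend on the network only through one number
$\Delta$, defined by an exponential moment of entropy production. Our first result
(Theorem \ref{thComplex}) is that the solution of the master equation has $\ell^1$ norm at most
$e^{\Delta/2}$ when all the rate factors are moved into the complex plane simultaneously.
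For conditional expectations of bounded observables and for conditional histograms we deduce that
\begin{equation}\label{intro}
\sum_{J}e^{\alpha|J|}V_J\leq e^{\Delta},\qquad \sum_{l=1}^L\big(V_l^{tot}\big)^q\leq \alpha^{-4}e^{\Delta}
\end{equation}
(Theorems \ref{thOrder} and \ref{thTotal}). Here $V_J$ are the terms of the ANOVA decomposition of
variance, $V_l^{tot}$ are the total indices, and $\alpha>0$ and $q<1$ depend only on the ranges of
the factors. For moderate uncertainty one can take $q=1/2$. Thus all parameters except a number
polynomial in $e^{\Delta}/\epsilon$ can be fixed with mean square error $\epsilon$, however large the
network is. It also follows that for bounded $\Delta$ the whole decomposition of variance can be
estimated from $O(\log L)$ simulations (Theorem \ref{thEst}). To our knowledge neither
Theorem \ref{thComplex} nor bounds of the form (\ref{intro}) for reaction networks were known before.

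The results have limits. Irreversible reactions and uncertain equilibrium constants are not covered.
Errors are measured relative to the bound on the observable, and not relative to the variance of its
conditional expectation. Finally, $\Delta$ typically grows with volume and time in a driven system.
The bounds containing $e^{\Delta}$ are informative when $\Delta$ is small compared with $\log L$, for
instance for fluctuations and relaxation near equilibrium. The bounds which are linear in $\Delta$,
namely (\ref{moments}) and Theorem \ref{thEst}(a), remain informative for much larger $\Delta$.

The text is arranged as follows. Chapter \ref{chConst} defines the networks and their entropy
production and proves the inequality for complex parameters. Chapter \ref{chRand} introduces random
parameters. Chapter \ref{chBounds} contains the bounds on sensitivity indices and their application to
parameter fixing. Chapter \ref{chEst} deals with estimation. In Chapter \ref{chEx} we analyse four
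models, which show in what respects the results cannot be improved. Classical facts that we use are
listed in Appendix \ref{appFacts}, and a lemma on functions of one variable is proved in
Appendix \ref{appOne}.

\chapter{Reversible networks with constant parameters}\label{chConst}

\section{Reversible reaction network}\label{secNet}
We denote $I_L=\{1,\ldots,L\}$. The state of the system is a vector of particle numbers from a set
$E\subset\N^N$. The $l$-th reaction, $l\in I_L$, has a transition vector $s_l\neq0$. It takes $x$ to
$x+s_l$ with propensity $k_la_l^+(x)$ and to $x-s_l$ with propensity $k_la_l^-(x)$. We call $k_l>0$
the rate factor of the reaction. Changing $k_l$ corresponds to changing the activation barrier, or the
amount of a catalyst, and leaves the equilibrium constant unchanged.

\begin{defin}
The network is reversible if for every $x\in E$, $l\in I_L$ and either choice of sign,
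$a_l^{\pm}(x)>0$ implies that $x\pm s_l\in E$ and $a_l^{\mp}(x\pm s_l)>0$.
\end{defin}

Stochastic mass action kinetics with positive forward and backward constants has this property.
All networks below are reversible. We do not require detailed balance.

By an edge we mean a triple $e=(l,x,x+s_l)$ with $a_l^+(x)>0$. We write $l(e)=l$,
$a(e,x)=a_l^+(x)$ and $a(e,x+s_l)=a_l^-(x+s_l)$. Thus for either end $x$ of $e$, the rate of leaving
$x$ along $e$ is $k_{l(e)}a(e,x)>0$. Every state is an end of at most $2L$ edges.

We fix an initial distribution $\nu$ and a time $T>0$. The Markov process with factors
$k=(k_l)_{l=1}^L$ is denoted by $Y$, and probability and expectation for it by $\PR_k$ and $\E_k$.
We record the edge used by each jump. We assume that $Y$ is nonexplosive for all $k$ considered.

\section{Entropy production}
Let $Q$ be the sum of $\log(a(e,x)/a(e,y))$ over all jumps of $Y$ in $[0,T]$, where the jump leads
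from $x$ to $y$ along $e$. For a probability distribution $r$ on $E$ let
\begin{equation}
S_r=\log\nu(Y_0)-\log r(Y_T)+Q,
\end{equation}
with value $+\infty$ if $r(Y_T)=0$. When $r$ is the distribution of $Y_T$, this is the total entropy
production along the trajectory, in units of the Boltzmann constant \cite{Lebowitz1999,Seifert2005}.
For $\lambda>0$ we define
\begin{equation}\label{defDelta}
\Delta_\lambda(k)=\frac{1}{1+\lambda}\,\inf_r\,\log\E_k\, e^{\lambda S_r}.
\end{equation}

Suppose that a positive probability distribution $\pi$ fulfils the detailed balance condition
$\pi(x)a(e,x)=\pi(y)a(e,y)$ for every edge $e$ with ends $x,y$. This condition does not involve $k$.
The sum $Q$ then telescopes and $S_\pi=\log(\nu(Y_0)/\pi(Y_0))$. Hence
\begin{equation}\label{DB}
\Delta_\lambda(k)\leq\log\|\nu/\pi\|_{L^{1+\lambda}(\pi)}\leq\log\sup_{x\in E}\frac{\nu(x)}{\pi(x)}
\end{equation}
for all $k$, $\lambda$ and $T$. For instance, if the system starts from equilibrium conditioned on an
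event of probability $p$, then $\Delta_\lambda(k)\leq\log(1/p)$, whatever the volume and the number of
reactions.

\section{Master equation with complex rate factors}
Let $F\subset E$ be finite and $z\in\C^L$. We consider the linear system
\begin{equation}\label{master}
\frac{dp_x}{dt}=\sum_{e\ni x}z_{l(e)}\big(a(e,y)p_y-a(e,x)p_x\big),\qquad p_x(0)=\nu(x),\qquad x\in F.
\end{equation}
Here the sum is over the edges with end $x$, the other end of $e$ is denoted by $y$, and $p_y=0$ for
$y\notin F$. For positive $z=k$, the number $p_x(T)$ is the probability that $Y$ stays in $F$ during
$[0,T]$ and ends in $x$. For complex $z$ the obvious bound on $\sum_x|p_x(T)|$ is exponential in $T$
times the largest total propensity. The following theorem replaces this quantity by entropy production.

\begin{theorem}\label{thComplex}
Let the network be reversible and let $\lambda>0$. Suppose that $k_l=\re z_l>0$ and
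$|\im z_l|\leq\sqrt{2\lambda}\,k_l$ for all $l\in I_L$. Then the solution of (\ref{master}) fulfils
\begin{equation}\label{complexIneq}
\sum_{x\in F}|p_x(T)|\leq e^{\Delta_\lambda(k)/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma=1/(1+\lambda)$ and $\epsilon>0$. We compare $p$ with the solution of the real system
\begin{equation}\label{tilted}
\frac{d\psi_x}{dt}=\sum_{e\ni x}k_{l(e)}\left(a(e,y)\Big(\frac{a(e,y)}{a(e,x)}\Big)^{\lambda}\psi_y
-a(e,x)\psi_x\right),\qquad\psi_x(0)=(\nu(x)+\epsilon)^{1+\lambda},
\end{equation}
for $x\in F$, where $\psi_y=0$ for $y\notin F$. All $\psi_x$ with $x\in F$ remain positive. We claim that
\begin{equation}
\Phi(t)=\sum_{x\in F}|p_x|^2\psi_x^{-\gamma}
\end{equation}
is nonincreasing. Its derivative is a sum of contributions of single edges, and we show that each of
them is nonpositive. Fix an edge $e$ with ends $x,y$, let $l=l(e)$ and write $z_l=k_l(1+i\tau)$, so that
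$\tau^2\leq2\lambda$.

If $x\in F$ and $y\notin F$, the contribution is $-(2-\gamma)k_la(e,x)|p_x|^2\psi_x^{-\gamma}\leq0$.

Let now $x,y\in F$. We set $u_x=a(e,x)p_x$ and $v_x=a(e,x)^{1+\lambda}\psi_x$, similarly for $y$, and
denote $\xi=u_y-u_x$ and $\chi=v_y-v_x$. The edge contributes $z_l\xi$ to $dp_x/dt$ and
$k_la(e,x)^{-\lambda}\chi$ to $d\psi_x/dt$. Since $\gamma(1+\lambda)=1$, we have
\[
p_x\psi_x^{-\gamma}=u_xv_x^{-\gamma},\qquad
a(e,x)^{-\lambda}|p_x|^2\psi_x^{-\gamma-1}=|u_x|^2v_x^{-\gamma-1}.
\]
Therefore the contribution of $e$ to $d\Phi/dt$ equals $\Gamma(u_x,v_x)-\Gamma(u_y,v_y)$, where
\[
\Gamma(u,v)=2\re(\bar u z_l\xi)\,v^{-\gamma}-\gamma k_l\chi|u|^2v^{-\gamma-1},\qquad u\in\C,\ v>0.
\]
The propensities no longer appear in $\Gamma$. The segment from $(u_x,v_x)$ to $(u_y,v_y)$ lies in
$\C\times(0,\infty)$ and has direction $(\xi,\chi)$. With $w=\chi u/v$, the derivative of $\Gamma$ at
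$(u,v)$ in this direction is
\begin{equation}\label{quadForm}
k_lv^{-\gamma}\Big(2|\xi|^2-2\gamma\re\big(\bar w(2+i\tau)\xi\big)+\gamma(\gamma+1)|w|^2\Big).
\end{equation}
This is nonnegative if $\gamma^2(4+\tau^2)\leq2\gamma(\gamma+1)$, which is equivalent to
$\tau^2\leq2\lambda$. Thus $\Gamma(u_x,v_x)\leq\Gamma(u_y,v_y)$, and the claim is proved.

We have $\Phi(0)=\sum_{x\in F}\nu(x)^2/(\nu(x)+\epsilon)\leq1$, so the Schwarz inequality gives
\begin{equation}\label{afterCS}
\Big(\sum_{x\in F}|p_x(T)|\Big)^2\leq\Phi(T)\sum_{x\in F}\psi_x(T)^\gamma\leq\sum_{x\in F}\psi_x(T)^\gamma.
\end{equation}
By continuity the inequality between the outer terms holds also for $\epsilon=0$. In (\ref{tilted})
every jump carries its factor of $e^{\lambda Q}$. Expanding the solution in the number of jumps, for
$\epsilon=0$ we get
\[
\psi_x(T)=\E_k\big(\nu(Y_0)^\lambda e^{\lambda Q}\,\I\{Y_T=x,\ Y_t\in F\text{ for }t\leq T\}\big).
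\]
Let $r$ be a distribution with $\E_ke^{\lambda S_r}<\infty$. Then $r(x)>0$ whenever $\psi_x(T)>0$.
Summing over such $x$, and using H\"older's inequality with $\lambda\gamma=1-\gamma$, we obtain
\[
\sum_x\psi_x(T)^\gamma=\sum_x\big(\psi_x(T)r(x)^{-\lambda}\big)^\gamma r(x)^{1-\gamma}
\leq\big(\E_ke^{\lambda S_r}\big)^\gamma.
\]
Together with (\ref{afterCS}) this gives (\ref{complexIneq}).
\end{proof}

System (\ref{tilted}) is the tilted master equation of Lebowitz and Spohn \cite{Lebowitz1999}.
Positivity of forms like (\ref{quadForm}) has been used to study symmetric Markov semigroups at
complex times \cite{Liskevich1995,Carbonaro2017}. The new point is that, when $p$ is paired with the
tilted solution, every single edge behaves as if detailed balance held.

Theorem \ref{thComplex} contains a local bound of the kind found in \cite{Ptaszynski2024,Kwon2025}.
Let $F=E$ be finite, $z_l=k_l(1+i\tau c_l)$ with $|c_l|\leq1$, and $\lambda=\tau^2/2$. Comparing the
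terms of order $\tau^2$ in (\ref{complexIneq}) shows that the Fisher information of $Y_T$ in the
direction $(c_lk_l)_{l=1}^L$ is at most half of the mean total entropy production.

\chapter{Networks with uncertain barriers}\label{chRand}

\section{Random rate factors}\label{secAssume}
Forward and backward constants cannot in general all be independent, because of the Wegscheider
conditions (see \cite[Section 2.1]{Badowski} and \cite{Ederer2007}). The rate factors are not subject
to this restriction. From now on we make the following assumptions, for some numbers $1<b<\beta$.
\begin{enumerate}
\item The factors form a random vector $K=(K_l)_{l=1}^L$ with independent coordinates, which take values
in $[1/b,b]$. Their distributions are otherwise arbitrary, and may be one-point.
Nominal rate constants are included in $a_l^\pm$ and are not restricted.
\item Given $K=k$, the process $Y$ is that of Section \ref{secNet}.
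\item The observable is $g(Y_T)$, where $g:E\to\R^n$ and $\sum_{i=1}^n|g_i(x)|\leq1$ for all $x\in E$.
\end{enumerate}
The last condition covers real observables bounded by $1$, as well as single-sample histograms with
any number of bins. The output to be analysed is $m(K)$, where
\begin{equation}
m(k)=\E_k\,g(Y_T).
\end{equation}
Its sensitivity indices do not depend on the algorithm used to simulate $Y$, in contrast to some of
the indices of $g(Y_T)$ itself \cite{Badowski,Kouye2022}.

\begin{defin}\label{defDiss}
The dissipation of the model is
\begin{equation}
\Delta=\sup\big\{\Delta_\lambda(k):k\in[1/\beta,\beta]^L\big\},\qquad\text{where }
\lambda=\frac{(\beta-\beta^{-1})^2}{8}.
\end{equation}
\end{defin}
We assume that $\Delta<\infty$, and we denote
\begin{equation}\label{defRho}
\rho=\frac{b-1}{b+1}\cdot\frac{\beta+1}{\beta-1}\in(0,1),\qquad\alpha=\frac{1-\rho}{4}.
\end{equation}
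The number $\beta$ is ours to choose. The choice $\beta=2b$ gives $\alpha\geq1/(6b)$. If $b<5/3$, then
$\beta$ can be chosen so that $\rho=1/4$. With this choice $\lambda$ is asymptotic to $8(b-1)^2$ as
$b\to1$, so that for small uncertainty only a small multiple of the entropy production enters
(\ref{defDelta}). Under detailed balance the last bound in (\ref{DB}) holds for every $\beta$.

\section{Holomorphic extension of the conditional expectation}
Let $\D$ be the open unit disc, and let
\[
\varphi(z)=\frac{\beta+1}{\beta-1}\cdot\frac{z-1}{z+1},\qquad X_l=\varphi(K_l),\qquad X=(X_l)_{l=1}^L.
\]
The variables $X_l$ are independent and take values in $[-\rho,\rho]$. Since $\varphi$ is injective,
sensitivity indices with respect to $X_l$ and to $K_l$ are the same.

\begin{theorem}\label{thExt}
Under the assumptions of Section \ref{secAssume} there is a holomorphic function $f:\D^L\to\C^n$
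such that $m(K)=f(X)$ and $\sum_{i=1}^n|f_i|\leq e^{\Delta/2}$ on $\D^L$.
\end{theorem}

\begin{proof}
The map $\varphi$ is a conformal bijection onto $\D$ from the open disc $\Omega$ whose diameter is the
interval $(1/\beta,\beta)$. The tangents to $\Omega$ through $0$ have slopes
$\pm(\beta-\beta^{-1})/2=\pm\sqrt{2\lambda}$. Take finite sets $F_j$ increasing to $E$, and let
$m_j(z)=\sum_{x\in F_j}p_x(T)g(x)$, where $p$ solves (\ref{master}) with $F=F_j$. The functions $m_j$
are entire. By Theorem \ref{thComplex} their values on $\Omega^L$ have $\ell^1$ norm at most
$e^{\Delta/2}$. Since $Y$ is nonexplosive, $m_j(k)\to m(k)$ for real $k\in\Omega^L$. By Montel's theorem a
subsequence converges to a holomorphic function on $\Omega^L$. We compose it with $\varphi^{-1}$ in each
variable.
\end{proof}

Taking $g=1$ we see that $\Delta\geq0$.

\chapter{Bounds on variance-based sensitivity indices}\label{chBounds}

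\section{Sensitivity indices}
Let $m(K)=\sum_{J\subset I_L}m_J(K_J)$ be the ANOVA decomposition \cite{Efron1981}, taken in each
coordinate of $m$, where $K_J=(K_l)_{l\in J}$. With the Euclidean norm $|\cdot|$ we denote
$V_J=\E|m_J(K_J)|^2$. It is convenient to use this formula also for $J=\emptyset$, so that
\begin{equation}\label{sumOne}
\sum_{J\subset I_L}V_J=\E|m(K)|^2\leq1.
\end{equation}
The main index of the $l$-th factor is $V_l=V_{\{l\}}$. The total index of a group $I\subset I_L$ is
\begin{equation}
V_I^{tot}=\sum_{J\cap I\neq\emptyset}V_J=\E\big|m(K)-\E(m(K)|K_{\sim I})\big|^2,
\end{equation}
where $\sim I=I_L\setminus I$. It is the least mean square error of approximating $m(K)$ by a function of
$K_{\sim I}$. We write $V_l^{tot}$ for $V_{\{l\}}^{tot}$, and we have
$V_I^{tot}\leq\sum_{l\in I}V_l^{tot}$.

\section{Poisson integrals}\label{secPois}
Let $\rho<R<1$. For $x\in[-\rho,\rho]$ let $P_x$ be the harmonic measure of the circle $|\zeta|=R$ seen
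from $x$. Then $h(x)=\int h\,dP_x$ for every $h$ holomorphic in $\D$. The density of $P_x$ with respect to
the uniform distribution on the circle lies between $(R-\rho)/(R+\rho)$ and its reciprocal. For a random
variable $Z$ with values in $[-\rho,\rho]$ let $\omega=\E P_Z$. It follows that
\begin{equation}\label{harnack}
P_x\leq H\omega\quad\text{for }|x|\leq\rho,\qquad\text{where }H=\Big(\frac{R+\rho}{R-\rho}\Big)^2.
\end{equation}
We denote
\begin{equation}\label{defq}
q_\rho=1-\frac{\alpha}{18+12\log(1/\alpha)}.
\end{equation}
The next lemma is proved in Appendix \ref{appOne}. It is essential that there is no constant factor in
(b) and (c), since these inequalities will be applied once for each reaction.

\begin{lemma}\label{lemOne}
Let $Z$ and $\omega$ be as above.
\begin{enumerate}
\item[(a)] If $R=(1+\rho)/2$, then $\Var(\int h\,dP_Z)\leq(1-\alpha)\Var_\omega(h)$ for every
$h\in L^2(\omega)$.
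\item[(b)] If $R=(1+\rho)/2$, then $\|h(Z)\|_2\leq\|h\|_{L^{2q_\rho}(\omega)}$ for every $h$ holomorphic
in $\D$.
\item[(c)] If $\rho\leq1/4$ and $R=7/8$, then $\|h(Z)\|_2\leq\|h\|_{L^1(\omega)}$ for every $h$ holomorphic
in $\D$.
\end{enumerate}
\end{lemma}

In the rest of this chapter $\omega_l=\E P_{X_l}$ and $\boldsymbol\omega=\omega_1\times\ldots\times\omega_L$.

\section{Order of interactions}
\begin{theorem}\label{thOrder}
Under the assumptions of Section \ref{secAssume},
\begin{equation}\label{orderIneq}
\sum_{J\subset I_L}e^{\alpha|J|}V_J\leq e^{\Delta}.
\end{equation}
Moreover, for $M=(\Delta+1)/\alpha$,
\begin{equation}\label{moments}
\sum_{l=1}^LV_l^{tot}=\sum_J|J|V_J\leq M,\qquad\sum_J|J|^2V_J\leq M^2.
\end{equation}
\end{theorem}

\begin{proof}
Take $R=(1+\rho)/2$ and let $\mathcal T_lh=\int h\,dP_{X_l}$ for $h\in L^2(\omega_l)$. This operator
preserves constants and means. By Lemma \ref{lemOne}(a), its squared norm on functions of mean zero is
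at most $1-\alpha$. Let $f$ be as in Theorem \ref{thExt}, and let $(f_J)$ be its ANOVA decomposition
with respect to $\boldsymbol\omega$. The tensor product of the operators $\mathcal T_l$ maps $f$ to
$f(X)=m(K)$, and hence maps $f_J$ to $m_J(K_J)$. It follows that
$V_J\leq(1-\alpha)^{|J|}\int|f_J|^2d\boldsymbol\omega$. Since $1-\alpha\leq e^{-\alpha}$ and
$\sum_J\int|f_J|^2d\boldsymbol\omega=\int|f|^2d\boldsymbol\omega\leq e^\Delta$, we get (\ref{orderIneq}).

Let $t_J=\max(\alpha|J|-\Delta,0)$. Then $t_J^2\leq e^{\alpha|J|-\Delta}$, so $\sum_Jt_J^2V_J\leq1$.
From $\alpha|J|\leq\Delta+t_J$, Minkowski's inequality and (\ref{sumOne}) we get the second inequality in
(\ref{moments}). The first follows from it by the Schwarz inequality.
\end{proof}

\section{Decay of total indices}
Inequality (\ref{moments}) would still allow the variance to be spread evenly over all reactions.
The next theorem excludes this. The idea of combining a hypercontractive inequality with a bound on
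a sum of first-order differences comes from \cite{Friedgut1998}. For bounded polynomials on the
polydisc a similar step appears in \cite{Defant2011}.

\begin{theorem}\label{thTotal}
Under the assumptions of Section \ref{secAssume},
\begin{equation}\label{totalWide}
\sum_{l=1}^L\big(V_l^{tot}\big)^{q_\rho}\leq\alpha^{-4}e^{\Delta}.
\end{equation}
If $\rho\leq1/4$, then also
\begin{equation}\label{totalNarrow}
\sum_{l=1}^L\sqrt{V_l^{tot}}\leq5e^{\Delta/2}.
\end{equation}
\end{theorem}

\begin{proof}
For (\ref{totalWide}) we take $R=(1+\rho)/2$ and $q=q_\rho$. For (\ref{totalNarrow}) we take $R=7/8$ and
$q=1/2$. In both cases $1\leq2q\leq2$. Let $B=e^{\Delta/2}$ and let $f$ be as in Theorem \ref{thExt}.

Parts (b) and (c) of Lemma \ref{lemOne} extend to any number of variables. Indeed, for $h$ holomorphic
in $\D^2$, the lemma and Minkowski's integral inequality give
\begin{equation}\label{tensor}
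\|h(X_1,X_2)\|_2\leq\big\|\,\|h(\cdot,X_2)\|_{L^{2q}(\omega_1)}\big\|_2
\leq\big\|\,\|h(\cdot,X_2)\|_2\,\big\|_{L^{2q}(\omega_1)}\leq\|h\|_{L^{2q}(\omega_1\times\omega_2)},
\end{equation}
and the general case follows by induction.

Suppose first that $n=1$. Approximating $f(X)$ by its value with $X_l$ replaced by $0$, and integrating
the derivative $\partial_lf$ from $0$ to $X_l$, we get
\[
\sqrt{V_l^{tot}}\leq\rho\sup_{|t|\leq\rho}\|\partial_lf(t,X_{\sim l})\|_2,
\]
where $t$ is real and stands in the $l$-th place. We write $\partial_lf(t,X_{\sim l})$ as the integral of
$\partial_lf(\zeta_l,X_{\sim l})$ with respect to $P_t(d\zeta_l)$ and move the norm inside the integral.
Next we apply (\ref{tensor}) in the variables other than the $l$-th, and then Jensen's inequality and
(\ref{harnack}). This gives
\begin{equation}\label{single}
\big(V_l^{tot}\big)^q\leq\rho^{2q}H\int|\partial_lf|^{2q}\,d\boldsymbol\omega.
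\end{equation}
By (\ref{schwarzPick}) in Appendix \ref{appFacts}, $\sum_l|\partial_lf|\leq B/(1-R^2)$ on the support of
$\boldsymbol\omega$. Since $2q\geq1$, summing (\ref{single}) over $l$ we obtain
\begin{equation}\label{scalar}
\sum_{l=1}^L\big(V_l^{tot}\big)^q\leq H\Big(\frac{\rho B}{1-R^2}\Big)^{2q}.
\end{equation}

For general $n$ let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs. For each choice of signs the
function $\sum_i\sigma_if_i$ is bounded by $B$, so its total indices $V_l^{tot}(\sigma)$ fulfil
(\ref{scalar}). We have $V_l^{tot}=\E V_l^{tot}(\sigma)$, and $\sqrt{V_l^{tot}(\sigma)}$ is the $L^2$ norm of
a sum of fixed random variables with signs $\sigma_i$. By (\ref{khinchin}) and Jensen's inequality,
$(V_l^{tot})^q\leq2^q\,\E(V_l^{tot}(\sigma)^q)$. Thus (\ref{scalar}) holds for every $n$ with $\sqrt2B$ in place
of $B$.

In the first case $H\leq\alpha^{-2}$ and $1-R^2\geq2\alpha$, so the bound is at most
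$\alpha^{-2}(B/\alpha)^{2q}\leq\alpha^{-4}B^2$. In the second case it is at most
$\frac{81}{25}\cdot\frac14\cdot\frac{64}{15}\cdot\sqrt2\,B<5B$.
\end{proof}

From now on $(q,G)$ denotes either the pair $(q_\rho,\alpha^{-4}e^\Delta)$ or, if $\rho\leq1/4$, the pair
$(1/2,5e^{\Delta/2})$. In both cases $\sum_l(V_l^{tot})^q\leq G$.

\section{How many parameters can be fixed}
If a group of parameters is fixed to a value drawn from its distribution, the mean square error of the
output is twice the total index of the group (see \cite{Sobol2007}, and \cite[Section 3.6]{Badowski} for
vector outputs).

\begin{theorem}\label{thFix}
Under the assumptions of Section \ref{secAssume}, number the reactions so that
$V_1^{tot}\geq\ldots\geq V_L^{tot}$. Then for every $j\in I_L$
\begin{equation}\label{fixIneq}
V_j^{tot}\leq(G/j)^{1/q},\qquad V^{tot}_{\{j+1,\ldots,L\}}\leq G^{1/q}j^{1-1/q}.
\end{equation}
For $\rho\leq1/4$ these bounds are $25e^\Delta/j^2$ and $25e^\Delta/j$.
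\end{theorem}

\begin{proof}
The first inequality follows from $j(V_j^{tot})^q\leq G$. The second follows from the first and from
$\sum_{l>j}V_l^{tot}\leq(V_j^{tot})^{1-q}G$.
\end{proof}

The second quantity in (\ref{fixIneq}) is also the average variance of $m(K)$ which remains after the
first $j$ factors have been measured exactly. Note that the theorem is about fixing factors. It does not
permit the removal of the corresponding reactions, as the model of Section \ref{secPar} shows.

\chapter{Estimation of all indices}\label{chEst}

\section{A scheme with two simulations}
Let $\theta\in(0,1)$. In a single Monte Carlo step we draw a set $A\subset I_L$ which contains each $l$
independently with probability $\theta$. We draw $K$, and form $K'$ by keeping the coordinates in $A$ and
drawing the remaining ones anew. Then we simulate processes $Y$ and $Y'$ with factors $K$ and $K'$, using
independent noise. For every nonempty $I\subset I_L$ we set
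\begin{equation}
W_I=\langle g(Y_T),g(Y'_T)\rangle\prod_{l\in I}\xi_l,\qquad\xi_l=\frac{\I\{l\in A\}-\theta}{\theta(1-\theta)}.
\end{equation}
Given $A$, the scalar product has mean $\E|\E(m(K)|K_A)|^2=\sum_{J\subset A}V_J$. Since $\E\xi_l=0$ and
$\E(\xi_l\I\{l\in A\})=1$, we get
\begin{equation}\label{meanW}
V_I(\theta):=\E W_I=\sum_{J\supset I}\theta^{|J\setminus I|}V_J.
\end{equation}
For $I=\{l\}$ these numbers are known in the analysis of Boolean functions as stable influences
\cite{ODonnell2014}. Using one random subset for all coordinates at once is also a known device, see
e.g.\ \cite{Wang2023}. What Chapter \ref{chBounds} adds is control of the bias, and of the errors summed
over all indices, which does not depend on $L$.

\section{Number of simulations}
Below $C$ is an absolute constant and $C_\rho$ depends only on $\rho$. The procedures use the value of
$\Delta$, which can be replaced everywhere by any known upper bound, such as (\ref{DB}).

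\begin{theorem}\label{thEst}
Let the assumptions of Section \ref{secAssume} hold and let $\epsilon,\delta\in(0,1/2)$. Each of the
following is achieved with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Using $CM\epsilon^{-3}\log(2L/\delta)$ simulations, every main and every total index is estimated
with error at most $\epsilon$.
\item[(b)] Using $CM^2\epsilon^{-1}(6G/\epsilon)^{2/(1-q)}\log(2L/\delta)$ simulations, one obtains estimates with
\[
\sum_{l=1}^L|\widehat V_l-V_l|\leq\epsilon,\qquad\sum_{l=1}^L|\widehat V_l^{tot}-V_l^{tot}|\leq\epsilon.
\]
\item[(c)] Using the simulations of (b) for $\epsilon/4$ and $\delta/2$, and further
$\exp\big(C_\rho(\Delta+\log(2/\epsilon))^2\big)\log(2/\delta)$ simulations, one obtains estimates with
\[
\sum_{\emptyset\neq J\subset I_L}|\widehat V_J-V_J|\leq\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta\leq1/2$. We estimate $V_l$ by averaging $W_{\{l\}}$ with $\theta=\eta$, and $V_l^{tot}$ by averaging
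it with $\theta=1-\eta$. By (\ref{meanW}), in both cases the bias is at most $\eta\sum_{J\ni l}|J|V_J$ in
absolute value. By (\ref{moments}) this is at most $\eta M$, and its sum over $l$ is at most $\eta M^2$.
We have $|W_{\{l\}}|\leq1/\eta$ and $\E W_{\{l\}}^2\leq2/\eta$. For $\tau\leq1$, Bernstein's inequality and a
union bound show that after
\begin{equation}\label{steps}
C\eta^{-1}\tau^{-2}\log(2L/\delta)
\end{equation}
steps, all $2L$ averages are within $\tau$ of their means with probability at least $1-\delta$. We work on
this event.

For (a) we take $\eta=\epsilon/(2M)$ and $\tau=\epsilon/2$.

For (b) we take $\eta=\epsilon/(2M^2)$ and $\tau=(\epsilon/(6G))^{1/(1-q)}$, and we replace by $0$ every average
smaller than $2\tau$. Let $v$ be the mean of an average for the $l$-th factor, so that $0\leq v\leq V_l^{tot}$.
If the average is kept, then $v\geq\tau$ and the estimate differs from $v$ by at most $\tau$. Otherwise it
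differs from $v$ by $v<3\tau$. In both cases the difference is at most
$3\min(v,\tau)\leq3\tau^{1-q}(V_l^{tot})^q$. By Theorem \ref{thTotal} these bounds sum to at most $\epsilon/2$.
The biases add at most $\epsilon/2$.

For (c) we first run (b) with $\epsilon/4$ and $\delta/2$. Let $J_0$ be the set of $l$ with
$\widehat V_l^{tot}\neq0$. Then $\sum_{l\notin J_0}V_l^{tot}\leq\epsilon/4$. Every $l\in J_0$ has
$V_l^{tot}\geq\tau$, so $|J_0|\leq G\tau^{-q}$. Let $d=\lceil(\Delta+\log(4/\epsilon))/\alpha\rceil$. By
(\ref{orderIneq}), $\sum_{|J|>d}V_J\leq\epsilon/4$. We set $\widehat V_J=0$ unless $J\subset J_0$ and $|J|\leq d$,
which causes a summed error of at most $\epsilon/2$.

At most $\Lambda=(G\tau^{-q}+1)^d$ sets $I$ remain. For them we average $W_I$ over new steps with
$\theta=\alpha\epsilon e^{-\Delta}/4$. By (\ref{meanW}), convexity of the exponential function and
(\ref{orderIneq}), the biases sum to at most
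\[
\sum_J\big((1+\theta)^{|J|}-1\big)V_J\leq\frac{\theta}{\alpha}\sum_Je^{\alpha|J|}V_J\leq\frac\epsilon4.
\]
We have $|W_I|\leq\theta^{-d}$. By Hoeffding's inequality,
$C\theta^{-2d}\Lambda^2\epsilon^{-2}\log(4\Lambda/\delta)$ steps bring all these averages within
$\epsilon/(4\Lambda)$ of their means with probability at least $1-\delta/2$. Each of $d$, $\log(1/\theta)$ and
$\log(G\tau^{-q}+1)$ is at most $C_\rho(\Delta+\log(2/\epsilon))$, which gives the stated number of simulations.
\end{proof}

For $\rho\leq1/4$ the number of simulations in (b) is of order
$(\Delta+1)^2e^{2\Delta}\epsilon^{-5}\log(2L/\delta)$. We do not claim that the dependence on $\epsilon$ is optimal.
The dependence on $L$ is optimal, as we show in Section \ref{secChain}.

\chapter{Examples}\label{chEx}
In every example a single molecule is converted among several species by first-order mass action
reactions, so we identify states with species. The molecule starts as a given species $x_0$ and detailed
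balance holds. By (\ref{DB}) we then have $\Delta\leq\log(1/\pi(x_0))$ for every $\beta$. The factors have a
common distribution, which is not one-point. Positive constants denoted by $c$ may depend on this
distribution.

\section{Parallel channels model}\label{secPar}
Let $L$ reactions connect the same two species, the $l$-th with rate $K_l/L$ in both directions. Let $T=1$
and let $g$ be the indicator of the initial species. Then $\Delta\leq\log2$ and
\[
m(k)=\frac12\Big(1+\exp\Big(-\frac2L\sum_{l=1}^Lk_l\Big)\Big).
\]
Since $-\partial_lm\geq e^{-2b}/L$, we have $V_l^{tot}\geq V_l\geq c/L^2$ for all $l$. Hence for $q<1/2$ the sum
$\sum_l(V_l^{tot})^q$ is unbounded in $L$, and the exponent in (\ref{totalNarrow}) is optimal. Taking $L=2j$
shows that the rates $j^{-2}$ and $j^{-1}$ in Theorem \ref{thFix} are optimal too. For large $L$ the total index
of the group of all reactions is small, although removing them changes $m$ by a constant.

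\section{Branching cascade model}
\begin{theorem}\label{thCascade}
For every $b>1$ and every common distribution of the factors which is not one-point, there is a sequence
of models, indexed by $d$, with $\Delta=O(d)$ and $\sum_l\sqrt{V_l^{tot}}\geq e^{cd}$ for large $d$.
\end{theorem}
Thus the right hand side of (\ref{totalNarrow}) has to grow exponentially with $\Delta$.

\begin{proof}
Let $W=K_1/(K_1+K_2)$. It has mean $1/2$ and is not constant, so $2\sqrt{\E W^2}>1$. Choose $\eta>0$ with
$\eta b^2\leq1$ and $1+\eta b^2<2\sqrt{\E W^2}$. The species are the vertices of a binary tree of depth $d$,
and the molecule starts at the root. It moves down the $l$-th edge at rate $K_l$. It moves up at rate
$\eta K_l$, except that from a leaf it moves up at rate $100^{-2d}K_l$. Detailed balance holds on a tree, and
$\log(1/\pi(\text{root}))=O(d)$. Let $T=100^d$. Let $g$ be $1$ on leaves which are left children, $-1$ on the
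other leaves, and $0$ elsewhere.

Until a leaf is reached the depth has drift at least $1/b$, so the mean time to reach a leaf is at most
$bd$. The probability of leaving that leaf before time $T$ is at most $b\,100^{-d}$. Thus $m$ differs by at
most $2b(d+1)100^{-d}$ from the mean value $m_\infty$ of $g$ at the first leaf reached. There are fewer than
$2^{d+1}$ factors, so replacing $m$ by $m_\infty$ changes $\sum_l\sqrt{V_l^{tot}}$ by $o(1)$.

For a vertex $v$ of depth $d-1$ let $K_{v0},K_{v1}$ be the factors of the two edges below it, and let
$D_v=(K_{v0}-K_{v1})/(K_{v0}+K_{v1})$. Let $H_v$ be the probability, given $K$, that the first leaf reached is a
child of $v$. Then $m_\infty=\sum_vH_vD_v$. Exchanging $K_{v0}$ and $K_{v1}$ preserves the distribution of $K$
and all the probabilities $H_{v'}$, and it changes the sign of $D_v$. Therefore
$V_{v0}^{tot}+V_{v1}^{tot}\geq\E(H_v^2D_v^2)$. Considering only trajectories which never move up, we get
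$H_v\geq(1+\eta b^2)^{-d}W_1\cdots W_{d-1}$. Here the $W_i$ are independent copies of $W$, independent of $D_v$.
Summing over the $2^{d-1}$ vertices $v$, we obtain for $m_\infty$
\[
\sum_l\sqrt{V_l^{tot}}\geq(1+\eta b^2)^{-d}\big(2\sqrt{\E W^2}\big)^{d-1}\sqrt{\E D_v^2},
\]
which grows exponentially in $d$.
\end{proof}

\section{Sparse tree model}
The exponent $q_\rho$ in (\ref{totalWide}) tends to $1$ as $b$ grows. We show that this cannot be avoided,
although we do not determine the exact rate.

\begin{theorem}\label{thWide}
Let $b\geq2$ be an integer and $0<q<\log b/\log(221b)$. Then $\sum_l(V_l^{tot})^q$ is unbounded over models with
factors in $[1/b,b]$ and $\Delta\leq\log3$.
\end{theorem}

\begin{proof}
Take a tree of depth $d$ in which every inner vertex has $b$ children, and merge its leaves into a single
sink. Let $K_l=b$ with probability $1/b$ and $K_l=1/b$ otherwise. Give weight $1$ to the root and the sink, and
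weight $w$ to the other vertices. The molecule leaves a vertex along the $l$-th edge at rate $K_l$ divided by
the weight of this vertex. It starts at the root, $g$ is the indicator of the root, and $T=1$. The
distribution $\pi$ is proportional to the weights, so $\Delta\leq\log3$ for small $w$.

Regard the factors as conductances, and let $\mathcal C(K)\leq b^2$ be the effective conductance between the
root and the sink. Watched only on these two vertices, the process is a two-state chain with both rates equal to
$\mathcal C(K)$. The time it spends elsewhere is proportional to $w$. Hence as $w\to0$ the function $m$ tends
to $(1+e^{-2\mathcal C})/2$, and it suffices to bound the indices of this limit.

Consider one of the $b^d$ edges of the last level, say the $l$-th, and the path leading to it from the root.
Let $A_l$ be the event that the earlier edges of the path have factor $b$, and that all edges branching off
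the path have factor $1/b$. It is independent of $K_l$ and has probability at least $(eb)^{-d}$. Put voltage $1$
at the root and $0$ at the sink. On $A_l$ every inner vertex of the path has total conductance at most $3b$, so
its voltage is at least one third of that of its parent. The derivative $\partial_l\mathcal C$ is the squared
voltage drop on the $l$-th edge. On $A_l$ it is therefore at least $9^{-d}$, for every value of $k_l$ in
$[1/b,b]$. This gives $V_l^{tot}\geq c\,(81eb)^{-d}\geq c\,(221b)^{-d}$. Finally, $b^d(221b)^{-qd}\to\infty$ as
$d\to\infty$.
\end{proof}

\section{Linear chain model and lower bounds for estimation}\label{secChain}
By a black-box procedure we mean one which chooses values of the factors, possibly at random and adaptively,
and learns from each simulation only the value of the observable.

\begin{theorem}\label{thLower}
Fix a common distribution of the factors which is not one-point. There exist $\epsilon_0,c>0$ for which the
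following holds for large $L$. Suppose that a black-box procedure uses at most $s$ simulations, and achieves
$\sum_l|\widehat V_l^{tot}-V_l^{tot}|\leq\epsilon_0$ with probability at least $2/3$ for every model in a class.
If the class contains all first-order models with detailed balance, $g$ with values in $\{0,1\}$ and
$\Delta\leq\log2$, then $s\geq c\log L$. If it contains all such models with no restriction on $\Delta$, then
$s\geq cL$.
\end{theorem}

\begin{proof}
Suppose that the class contains $\mathcal N$ models with $g\in\{0,1\}$, whose vectors of total indices are at
mutual $\ell^1$ distances greater than $2\epsilon_0$. When its own random numbers are fixed, the procedure has at
most $2^s$ possible outputs, and each of them is correct for at most one of these models. Averaging over the
models we get $2^s\geq2\mathcal N/3$.

For the first claim, let only the $l$-th reaction act on the molecule, as in Section \ref{secPar} with one channel.
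The other reactions involve species which are absent. The $l$-th total index is then a positive constant and the
others vanish. This gives $\mathcal N=L$.

For the second claim let $j=\lfloor L/2\rfloor$ and let $I\subset I_L$ have $j$ elements. The reactions in $I$ form a
chain of $j$ consecutive conversions with forward rates $K_l$ and backward rates $\eta K_l$. The other reactions
are again inactive. The molecule starts at the beginning of the chain, $g$ is the indicator of its end, and
$T=j\,\E(1/K_1)$.

For $\eta=0$ we have $g(Y_T)=\I\{\sum_{l\in I}E_l/K_l\leq T\}$ with independent unit exponential variables $E_l$.
The covariance of $E_l/K_l$ and $1/K_l$ is positive. By the two-dimensional central limit theorem and uniform
integrability, $\Cov(g(Y_T),j^{-1/2}\sum_{l\in I}1/K_l)$ tends to a negative constant. By symmetry and the Schwarz
inequality, $V_l\geq2c_1/j$ for $l\in I$ and large $j$, with a constant $c_1>0$. By continuity, for small $\eta>0$
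we get a model with detailed balance in which $V_l^{tot}\geq c_1/j$ for $l\in I$ and $V_l^{tot}=0$ otherwise.

A greedy choice gives $e^{cL}$ sets $I$ whose pairwise symmetric differences have at least $L/4$ elements. The
corresponding vectors of total indices are at mutual distances at least $c_1/2$. It remains to choose
$\epsilon_0$ small enough for both families.
\end{proof}

\appendix

\chapter{Classical inequalities}\label{appFacts}
\emph{Schwarz--Pick inequality.} If $f:\D^L\to\C$ is holomorphic and $|f|\leq B$, then
\begin{equation}\label{schwarzPick}
\sum_{l=1}^L(1-|\zeta_l|^2)\,|\partial_lf(\zeta)|\leq B,\qquad\zeta\in\D^L.
\end{equation}
For $\zeta=0$ this is Cauchy's estimate for the derivative of $t\mapsto f(tu_1,\ldots,tu_L)$, with suitable numbers
$u_l$ of modulus $1$. The general case follows by composing $f$ with automorphisms of $\D$ in each variable.

\medskip\noindent
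\emph{Carleman's inequality} (see \cite{Vukotic2003}). If $h(w)=\sum_{j\geq0}c_jw^j$ is holomorphic near the closed
unit disc, then
\begin{equation}\label{carleman}
\sum_{j\geq0}\frac{|c_j|^2}{j+1}\leq\Big(\frac1{2\pi}\int_0^{2\pi}|h(e^{it})|\,dt\Big)^2.
\end{equation}
Its extension to many variables by the argument (\ref{tensor}) is due to Helson \cite{Helson2006}.

\medskip\noindent
\emph{Khinchin--Kahane inequality} \cite{Latala1994}. For vectors $v_1,\ldots,v_n$ in a normed space and independent
uniform signs $\sigma_i$,
\begin{equation}\label{khinchin}
\E\Big\|\sum_i\sigma_iv_i\Big\|^2\leq2\Big(\E\Big\|\sum_i\sigma_iv_i\Big\|\Big)^2.
\end{equation}

\chapter{Proof of Lemma \ref{lemOne}}\label{appOne}
Let first $R=(1+\rho)/2$. Then $(R-\rho)/(R+\rho)\geq\alpha$, and $P_0$ is the uniform distribution, so
\begin{equation}\label{sandwich}
\alpha P_0\leq P_x\leq\alpha^{-1}P_0,\qquad|x|\leq\rho.
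\end{equation}
Thus $P_x=\alpha P_0+(1-\alpha)P'_x$ for a probability measure $P'_x$. For a function $h$ on the circle we denote
\[
u=\int h\,dP_Z,\qquad u_0=\int h\,dP_0,\qquad u'=\int h\,dP'_Z.
\]
Here $u_0$ is a constant and $u=\alpha u_0+(1-\alpha)u'$. For every constant $t$ we have
\begin{equation}\label{split}
\alpha|u_0-t|^2+(1-\alpha)|u'-t|^2=|u-t|^2+\frac{\alpha}{1-\alpha}|u-u_0|^2,
\end{equation}
and moreover $\E|u-u_0|^2\geq\Var(u)$.

\begin{proof}[Proof of (a)]
Take $t=\E u=\int h\,d\omega$. By Jensen's inequality, $\int|h-t|^2dP_Z$ is at least the left hand side of
(\ref{split}). Taking expectations we get $\Var_\omega(h)\geq\Var(u)/(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p=2q_\rho$ and $\kappa=2-p=\alpha/(9+6\log(1/\alpha))$. For holomorphic $h$ we have $|h(Z)|\leq\int|h|\,dP_Z$.
It is therefore enough to show that $\int h^pd\omega\geq1$ for every continuous $h\geq0$ on the circle with
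$\E u^2=1$.

By (\ref{sandwich}) we have $u\geq\alpha u_0$, so $u_0\leq\alpha^{-1}$ and $u\leq\alpha^{-2}$. Hence $u_0$ and $u'$ lie in
$[0,U]$, where $U=2\alpha^{-2}$. The function $\phi(t)=t^p-1-p(t-1)$ is convex on $[0,\infty)$. Bounding its second
derivative from below we get
\[
\phi(t)\geq\frac p2(1-\kappa)U^{-\kappa}(t-1)^2,\qquad0\leq t\leq U.
\]
Let $D=\E(u-1)^2=2(1-\E u)$. Since $0\leq\E u\leq1$, we have $\Var(u)=1-(\E u)^2\geq D/2$. From Jensen's inequality and
(\ref{split}) with $t=1$ it follows that
\[
\int\phi(h)\,d\omega\geq\E\big(\alpha\phi(u_0)+(1-\alpha)\phi(u')\big)
\geq\frac p2(1-\kappa)U^{-\kappa}\Big(1+\frac\alpha2\Big)D\geq\frac p2D.
\]
The last inequality holds because
\[
-\log(1-\kappa)+\kappa\log U\leq\kappa\big(3+2\log(1/\alpha)\big)=\frac\alpha3\leq\log\Big(1+\frac\alpha2\Big).
\]
We conclude that $\int h^pd\omega-1=\int\phi(h)\,d\omega-\frac p2D\geq0$.
\end{proof}

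\begin{proof}[Proof of (c)]
After rescaling by $R=7/8$ we may assume that the circle has radius $1$, that $h$ is holomorphic near the closed
unit disc, and that $|Z|\leq2/7$. Fix $x\in[-2/7,2/7]$ and write
\[
h\Big(\frac{w+x}{1+xw}\Big)=\sum_{j\geq0}c_jw^j.
\]
The map $w\mapsto(w+x)/(1+xw)$ takes $0$ to $x$ and the uniform distribution on the circle to $P_x$. By
(\ref{carleman}),
\begin{equation}\label{carlx}
\Big(\int|h|\,dP_x\Big)^2\geq|h(x)|^2+\sum_{j\geq1}\frac{|c_j|^2}{j+1}.
\end{equation}
Every $y\in[-2/7,2/7]$ is the image of a point $w$ with $|w|\leq28/53$. For such $w$,
\[
\sum_{j\geq1}(j+1)|w|^{2j}=(1-|w|^2)^{-2}-1\leq(53/45)^4-1<1.
\]
By the Schwarz inequality, the last sum in (\ref{carlx}) is thus at least $|h(y)-h(x)|^2$ for every such $y$.
Hence it is at least $\E|h(Z)-h(x)|^2\geq\Var(h(Z))$. We take square roots in (\ref{carlx}) and average over $x$
with the distribution of $Z$. By Jensen's inequality,
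\[
\int|h|\,d\omega\geq\E\sqrt{|h(Z)|^2+\Var(h(Z))}\geq\sqrt{|\E h(Z)|^2+\Var(h(Z))}=\|h(Z)\|_2.\qedhere
\]
\end{proof}

\end{document}
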